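# Iterated-logarithm laws for the price of rational inattention under one-sided jumps, with application to low-flow sediment replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker pays $\varepsilon$ per observation and wishes to act when a Markov process without negative jumps descends to a threshold. For quadratic regret, stable-like small jumps of index $\alpha\in[0,2)$, and a mild return condition, we determine the minimal loss as $\varepsilon\to0$ with its exact constant. The loss divided by $\varepsilon$ has order $\ln^*(1/\varepsilon)$ for $\alpha=0$, $\ln\ln(1/\varepsilon)$ for $0<\alpha<1$, $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ for $\alpha=1$, and $\ln^\alpha(1/\varepsilon)$ for $1<\alpha<2$. For $\alpha<1$ it equals, up to a bounded error, the number of iterations of the Laplace exponent of the jumps needed to reduce $1/\varepsilon$ to a constant. Erlang waiting times of any fixed order give a loss of strictly larger order, which we also determine. The same laws are proved for the long-run sediment replenishment model of Yoshioka and Tsujimura, in the uncertainty-neutral case and under explicit cost conditions that make it optimal to refill at low flow. For that model we find exactly how fast the Erlang order must grow for Erlangization, with adaptively chosen scales, to be asymptotically optimal. An application to discounted optimal stopping of Lévy processes is included.

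## 1. Introduction

### 1.1 Costly observation in river management

Field surveys of rivers are expensive, so a manager must decide when to look as well as when to act. Yoshioka and Tsujimura [1] formulated this problem for sediment replenishment below a dam. In their model the discharge is a branching process with immigration and tempered stable jumps, each observation has a cost, and the waiting times are Erlang variables of adaptively chosen order. They derived the optimality equation and solved it numerically. Their computations indicate that observation should depend on the state, that replenishment should wait for floods to recede, and that higher Erlang orders reduce the cost.

Three quantitative questions follow. How much is lost because observation is costly? Which schedule attains the minimal loss? How high must the Erlang order be?

### 1.2 Intervention models with discrete observations

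Anderson and Friedman [2] reduced the costly inspection of a Brownian motion to a free boundary problem. Fixed-point characterizations are available for sequential testing [3] and disorder detection [4], and dynamic programming equations and numerical methods for Markov chains [5, 6]. These works treat a given observation cost.

For small costs, Keller [7] obtained a square-root law for detecting a failure that occurs without warning. A receding flood is different, because each observation shows how far away the threshold is. The closest result known to us is that of Bartroff [8], who found asymptotically optimal multistage schemes for sampling a Brownian motion with drift until it crosses a distant boundary. Polylogarithmic query bounds are known for maximizing a Brownian path [9], but there the queries may go back in time. We know of no earlier determination of the loss for a jump process that reaches its threshold continuously.

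### 1.3 Erlangization

Poisson decision times keep control problems tractable [10], and convergence to continuous observation at high intensity has been proved in Lévy models [11]. Erlang times interpolate between Poisson and deterministic schedules [12]. Saarinen and Taipale [13] recently proved that stopping problems with Erlang opportunities converge to problems with fixed intervals. These results do not say which order is needed when the schedule is optimized and observations are cheap.

### 1.4 Objectives and contributions

Our objective is to answer the three questions above as the observation cost vanishes.

**(i) A general threshold problem.** For Markov processes without negative jumps whose small jumps are stable-like near the threshold, we prove matching upper and lower bounds over all adaptive strategies, with quadratic regret (**Proposition 1**).

**(ii) The river model.** We treat the model of [1] without uncertainty aversion and under two explicit cost conditions. We solve the continuously observed problem (**Proposition 2**) and find the excess long-run cost of unrestricted observation schedules up to $O(\varepsilon)$ (**Proposition 3**). No regularity of a value function is assumed.

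**(iii) The required level of Erlangization.** In the same setting, we find the loss for every fixed order, and a necessary and sufficient growth rate of the order for asymptotic optimality.

**(iv) Optimal stopping.** The laws carry over to discounted stopping of spectrally one-sided Lévy processes with a nondegenerate optimal threshold (**Proposition 4**).

**Appendix A** proves the propositions from two lemmas, which are established in **Appendix B**.

## 2. Mathematical model

### 2.1 System dynamics

Following [1], the discharge starts above $\underline Q>0$ and satisfies

$$\mathrm dQ_t=-\rho(Q_t-\underline Q)\,\mathrm dt+\int_0^\infty\!\!\int_0^{Q_{t-}+A}z\,\Pi(\mathrm dz,\mathrm du,\mathrm dt).\tag{1}$$

Here $A\ge0$, and $\Pi$ is a Poisson random measure with intensity $\nu(z)\,\mathrm dz\,\mathrm du\,\mathrm dt$. The density is $\nu(z)=az^{-1-\alpha}e^{-bz}$ with $a,b>0$, $\alpha\in[0,1)$ and $\int z\nu(z)\,\mathrm dz<\rho$.

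Between replenishments, the sediment storage $S_t\in[0,\bar S]$ follows

$$\mathrm dS_t=-F_0(Q_t)\mathbf 1_{\{S_t>0\}}\,\mathrm dt.\tag{2}$$

The transport rate $F_0$ is nondecreasing and bounded by $\bar F$. It vanishes up to a level $\hat Q>\underline Q$ and is positive beyond it. We call the bed *bare* when $S=0$.

### 2.2 Observation strategies and Erlangization

The state is observed at times $0=\tau_0<\tau_1<\cdots$, and actions are possible only at these times. At each observation the decision-maker selects the law of the next waiting time, which we call a *clock*. The choice may be randomized and may depend on all past observations. The clock then runs independently of the state.

A strategy of *order* $L<\infty$ uses Erlang clocks with shape at most $L$ and arbitrary scale. This class contains the strategies of [1] with maximal shape $L$, whatever their fixed scale. A strategy of order $L=\infty$ uses arbitrary deterministic clocks. By randomization, this class contains all the others.

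### 2.3 Objective functional and effective Hamiltonian

An observation costs $\varepsilon$ (written $o$ in [1]). Adding $\eta>0$ units of sediment, within capacity, costs $c_0+c_1\eta$, where $c_0>0$ and $c_1\ge0$. The optimal long-run cost among strategies of order $L$ is

$$H_L(\varepsilon)=\inf\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T\mathbf 1_{\{S_t=0\}}\mathrm dt+\sum_{\tau_j\le T}\big(\varepsilon+(c_0+c_1\eta_j)\mathbf 1_{\{\eta_j>0\}}\big)\Big].\tag{3}$$

Let $H_0$ be the optimal cost under free continuous observation. The *price of inattention* is $H_L(\varepsilon)-H_0$.

### 2.4 The threshold problem

The following problem isolates the task of catching a descent. Let $X$ be a càdlàg strong Markov process without negative jumps, on an interval with $0$ in its interior. Set $T_a=\inf\{t\ge0:X_t\le a\}$.

We assume that there are $\delta_0,\lambda_0>0$ and a locally bounded Borel function $\Psi$ such that, for $\lambda\ge\lambda_0$,

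$$e^{-\lambda X_t}-\int_0^t\Psi(X_s,\lambda)e^{-\lambda X_s}\,\mathrm ds$$

is a martingale when stopped on leaving $(-\delta_0,\delta_0)$. For a Lévy process, $\Psi$ is the Laplace exponent. We consider three cases, with bounds uniform in $|x|\le\delta_0$ and $\lambda\ge\lambda_0$, and with $c_*>0$.

- **(A)** $\lambda-\Psi(x,\lambda)\asymp\phi(\lambda)$. Here $\phi$ is positive, continuous, strictly increasing and unbounded, and $\phi(u\lambda)\le Cu^\theta\phi(\lambda)$ for all $u,\lambda\ge1$ and some $\theta<1$.
- **(B)** $|\Psi(x,\lambda)-c_*\lambda\ln\lambda|\le C\lambda(1+|x|\ln\lambda)$.
- **(C)** $\Psi(x,\lambda)/\lambda^\alpha\to c_*$ as $(x,\lambda)\to(0,\infty)$, where $1<\alpha<2$.

Case (A) describes a drift, normalized to $-1$, plus upward jumps of finite variation. Lévy and branching processes with jump density $\nu$ and compensated small jumps satisfy (B) if $\alpha=1$ and (C) if $1<\alpha<2$.

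The only assumption away from the threshold is the return condition

$$m_0(x):=\mathbb E_xT_0<\infty\ \text{ for all }x,\qquad \mathbb E_0\,m_0(X_t)\le C(1+t).\tag{4}$$

The decision-maker stops after $N$ observations, at time $\tau=\tau_N$. Define the depth below the threshold and the miss by

$$D_t=\min\Big\{1,\big(-\inf_{s\le t}X_s\big)^+\Big\},\qquad R=\max\{D_\tau,\min(1,X_\tau)\},$$

with $R=1$ if $N=\infty$. The value of the threshold problem is

$$v_L(x,\varepsilon)=\inf\mathbb E_x[R^2+\varepsilon N].$$

## 3. Mathematical analysis

### 3.1 Observation counts

Throughout, $K=\ln(1/\varepsilon)$. Put $\beta=1$ under (A) or (B), and $\beta=\alpha$ under (C).

Under (A), let $\phi^*(v)$ be the number of iterations of $\phi$ needed to bring $v$ below a fixed large constant. Changing the constant changes $\phi^*$ by $O(1)$. In particular,

$$\phi^*(1/\varepsilon)=O(1)+\begin{cases}\ln^*(1/\varepsilon),&\phi(\lambda)=\ln(1+\lambda),\\[1mm] \dfrac{\ln\ln(1/\varepsilon)}{\ln(1/\alpha)},&\phi(\lambda)=\lambda^\alpha,\ 0<\alpha<1,\end{cases}\tag{5}$$

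where $\ln^*v$ is the number of logarithms needed to bring $v$ below $1$. **Table 1** defines the count $\mathcal N$.

**Table 1.** The observation count.

| Order of the clocks | Process | $\mathcal N$ |
|---|---|---|
| $L=\infty$ | (A) | $\phi^*(1/\varepsilon)$ |
| $L=\infty$ | (B) | $\dfrac{K}{2\ln K}$ |
| $L=\infty$ | (C) | $\dfrac1{2\Gamma(\alpha)}\Big(\dfrac\alpha{\alpha-1}\Big)^{\alpha-1}K^\alpha$ |
| $L<\infty$ fixed | (A), (B), (C) | $\dfrac{K^{\beta+1}}{2(\beta+1)\Gamma(\beta)L}$ |
| $L=L(\varepsilon)<\infty$, $\ \ln L/\ln K\to\infty$ | (A) | $\phi^*(1/\varepsilon)+\dfrac K{\ln L}$ |

We call the first row the *exact case*.

### 3.2 Sharp asymptotics

***Proposition 1***

*Assume (4) and fix $x>0$. In every row of Table 1,*

$$v_L(x,\varepsilon)\sim\varepsilon\mathcal N\qquad(\varepsilon\to0).$$

*In the exact case, $v_\infty(x,\varepsilon)=\varepsilon\,\phi^*(1/\varepsilon)+O(\varepsilon)$.*

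**Remark 1** Under (A), a process at a small distance $x$ cannot reach the threshold before time $x$. Looking again at the earliest possible crossing time is an idea familiar from self-triggered control [14]. The distance then observed is the sum of the intervening jumps, so successive distances behave like Kendall's generations of a busy period [15]. This explains the iterates of $\phi$. The lower bound shows that risking a crossing saves only a bounded number of observations.

**Remark 2** Condition (A) is unchanged if the jump intensity is multiplied by a state-dependent factor bounded away from zero and infinity. Under (4), the schedule and count in the exact case are therefore insensitive to such model distortions.

## 4. Application

### 4.1 Sediment replenishment

Let $\Theta_\eta=\inf\{t:\int_0^tF_0(Q_s)\,\mathrm ds\ge\eta\}$ be the lifetime of a stock $\eta$, and set $e(q,\eta)=\mathbb E_q\Theta_\eta$. We assume

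$$c_1\bar F\le1,\qquad e(q_0,\bar S)<c_0+c_1\bar S<e(q_1,\bar S)\quad\text{for some }q_0,q_1\in(\underline Q,\hat Q).\tag{6}$$

The first condition says that each unit of sediment lasts long enough to repay its proportional cost. The second says that a full refill repays its cost at some low flow, but fails to do so at some flow that is still non-erosive. For any dynamics (1)–(2) and any $c_1\le1/\bar F$, the second condition holds on a nonempty open interval of values of $c_0$ (Appendix A.2, Step 2).

***Proposition 2***

*Under (6), there is $q^*\in(\underline Q,\hat Q)$ such that, under continuous observation, it is optimal to refill to capacity whenever $S=0$ and $Q\le q^*$.*

Let $\ell^*$ be the mean time between refills under this policy. Take $\phi(\lambda)=\lambda^\alpha$ if $\alpha>0$ and $\phi(\lambda)=\ln(1+\lambda)$ if $\alpha=0$, so that $\phi^*$ is given by (5).

***Proposition 3***

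*Under (6), the following hold as $\varepsilon\to0$.*

*(i) With unrestricted clocks,*
$$H_\infty(\varepsilon)=H_0+\frac{\varepsilon}{\ell^*}\,\phi^*(1/\varepsilon)+O(\varepsilon).$$

*(ii) For each fixed $L<\infty$,*
$$H_L(\varepsilon)-H_0\sim\frac{\varepsilon\ln^2(1/\varepsilon)}{4L\ell^*}.$$

*(iii) If $\ln L/\ln\ln(1/\varepsilon)\to\infty$, then*
$$H_L(\varepsilon)-H_0\sim\frac\varepsilon{\ell^*}\Big(\phi^*(1/\varepsilon)+\frac{\ln(1/\varepsilon)}{\ln L}\Big).$$

*(iv) For an arbitrary $L=L(\varepsilon)$, we have $H_L(\varepsilon)-H_0\sim H_\infty(\varepsilon)-H_0$ if and only if $\phi^*(1/\varepsilon)\ln L/\ln(1/\varepsilon)\to\infty$.*

The strategy attaining (i) is explicit. Let

$$X=\frac1\rho\ln\frac{Q-\underline Q}{q^*-\underline Q},\tag{7}$$

which is the time the discharge would need to recede to $q^*$ without jumps. Fix a small $\delta_1>0$. Refill to capacity if $S=0$ and $X\le\sqrt\varepsilon$. Then wait $\min(X,\delta_1)$ if the bed is bare, and $\delta_1$ otherwise.

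**Remark 3** By (iv), no Erlang order bounded by a power of $\ln(1/\varepsilon)$ is asymptotically optimal. The lower bounds in (ii)–(iv) apply to the fixed-scale strategies of [1]. The matching upper bounds adapt the scale to the observed discharge.

### 4.2 Optimal stopping

Let $X$ be a Lévy process without negative jumps. Given a discount rate $r>0$, let $\omega>0$ solve $\Psi(\omega)=r$. Let $G\ge0$ be a Borel reward such that

$$G(0)-e^{\omega x}G(x)\asymp\min(1,x^2),\qquad x\in\mathbb R.\tag{8}$$

Under continuous observation, the value at $x>0$ is then $G(0)e^{-\omega x}$, attained at $T_0$. For $\omega>1$, condition (8) covers the perpetual call on an asset proportional to $e^{-X}$, with the exercise level placed at $X=0$. Define

$$V_L(x,\varepsilon)=\sup\mathbb E_x\Big[e^{-r\tau}G(X_\tau)\mathbf 1_{\{N<\infty\}}-\varepsilon\sum_{j=1}^Ne^{-r\tau_j}\Big].$$

***Proposition 4***

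*Assume (8) and fix $x>0$. In every row of Table 1,*
$$G(0)e^{-\omega x}-V_L(x,\varepsilon)\sim e^{-\omega x}\,\varepsilon\mathcal N.$$

## 5. Conclusions

In the problems studied here, the order of the price of inattention is determined by the small jumps near the threshold and by the precision of the clock. In the river model, surveys scheduled along the recession curve are optimal up to a bounded number of observations per refill. Erlang clocks of fixed order raise this count from an iterated logarithm to a squared logarithm.

Several cases are not covered. These are positive uncertainty aversion, costs for which refilling during erosive flows is optimal, and the sharp loss for Erlang orders between the last two rows of Table 1. We do not claim that the parameter values used in [1] satisfy (6). The results are asymptotic, and the $O(\varepsilon)$ term in Proposition 3(i) may matter at practical costs.

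## Appendix A

Below, $\gamma>0$ is a small parameter. The constants $c,C>0$ do not depend on $\varepsilon$, and those implicit in $O(\gamma)$ do not depend on $\gamma$ either. Inequalities are asserted for small $\varepsilon$.

Two facts are used repeatedly. First, because there are no negative jumps, descents through successive levels take independent times. Second, if a deterministic or Erlang clock is still running at a stopping time, its remainder is, given the current phase, a stochastically smaller clock of the same class.

### A.1 Proof of Proposition 1

For a clock $\zeta$, write $\Delta_\zeta U(x)=U(x)-\mathbb E_xU(X_{\zeta\wedge T_0})$. The next two lemmas hold in every row of Table 1 and do not require (4).

**Lemma 1.** *Fix $x_0>0$. There is a bounded nondecreasing function $U$, zero on $(-\infty,0]$, such that for all $x>0$ and all admissible clocks $\zeta$,*

$$\Delta_\zeta U(x)\le1+\varepsilon^{\gamma-1}\mathbb E_xD_\zeta^2,\qquad U(x)\le1+\varepsilon^{\gamma-1}\min(1,x^2).\tag{9}$$

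*Moreover, $U(x_0)\ge(1-O(\gamma))\mathcal N$. In the exact case, $U(x_0)\ge\mathcal N-C$.*

**Lemma 2.** *Fix a sufficiently small $\delta>0$. There are admissible clocks $\zeta(x)$ for $x>\sqrt\varepsilon$, a nondecreasing function $U\ge0$, and a number $\varkappa=o(\mathcal N)$ such that, with $\zeta=\zeta(x)$,*

$$1+\mathbb E_xU(X_\zeta)-U(x)\le\varkappa\,\mathbb E\zeta,\tag{10}$$

$$\mathbb P_x(T_0<\zeta)\le\varepsilon^\gamma,\qquad\mathbb E_xD_\zeta^2\le\varepsilon^{1+\gamma}.\tag{11}$$

*For each $\varepsilon$, the means $\mathbb E\zeta(x)$ lie in a compact subset of $(0,1]$. For $x\ge\delta$, the clock and the value $U(x)=\bar U$ are constant, and $\varkappa\,\mathbb E\zeta(\delta)\ge1$. Moreover, $\bar U\le(1+O(\gamma))\mathcal N$. In the exact case, $\bar U+\varkappa\le\mathcal N+C$ and $\varkappa\le C$.*

**Lower bound.** Let $N'=\min\{N,\inf\{j:\tau_j\ge T_0\}\}$. Start from $x\ge x_0$ and sum the first inequality of (9) over the first $N'$ waiting periods. Only the last of them can have positive depth. The second inequality of (9) bounds the terminal value, so

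$$U(x_0)\le\mathbb EN'+1+2\varepsilon^{\gamma-1}\mathbb ER^2.$$

Set $\|R\|=\sup_{0<r\le1}r^2\,\mathbb P(R\ge r)$. Integrating the tail from $\sqrt\varepsilon$ to $1$ gives $\mathbb ER^2\le\varepsilon+K\|R\|$. Hence, for each fixed $c>0$ and all strategies,

$$\varepsilon\,\mathbb EN'+c\|R\|\ge\varepsilon\underline{\mathcal N},\qquad\underline{\mathcal N}:=U(x_0)-2.\tag{12}$$

Since $N'\le N$ and $\|R\|\le\mathbb ER^2$, this proves the lower bound.

**Upper bound.** Use the clocks of Lemma 2, and stop at the first observation with $X\le\sqrt\varepsilon$. By (4) and the strong Markov property at $T_0$,

$$\mathbb E_xm_0(X_\zeta)\le m_0(x)-\mathbb E\zeta+C\,\mathbb P_x(T_0<\zeta).$$

Thus the nonnegative function $U+\varkappa m_0$ decreases in mean by at least $1-C\varkappa\varepsilon^\gamma$ per period. It follows that

$$\mathbb EN\le\bar U+C\varkappa,\qquad\mathbb ER^2\le\varepsilon+\varepsilon^{1+\gamma}\mathbb EN\le2\varepsilon.$$

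Letting $\varepsilon\to0$ and then $\gamma\to0$ completes the proof. In the exact case, a fixed $\gamma$ suffices. ∎

### A.2 Proof of Proposition 2

Write $\mathcal Jw(q)=\int_0^\infty(w(q+z)-w(q))\nu(z)\,\mathrm dz$. The generator of $Q$ is

$$\mathcal Aw=-\rho(q-\underline Q)w'+(q+A)\mathcal Jw.$$

The process is pathwise nondecreasing in its initial value [16]. Also $\sup_t\mathbb EQ_t<\infty$ and $\mathbb E\sup_{t\le T}Q_t<\infty$. Let $T_a^Q$ denote its downward passage times.

**Step 1: recession times.** Put $B(\lambda)=\rho\lambda-\int(1-e^{-\lambda z})\nu(z)\,\mathrm dz$. Following the passage-time formula of [17], define $m$ on $(\underline Q,\infty)$, up to a constant, by

$$m'(q)=\int_0^\infty\frac\lambda{B(\lambda)}\exp\Big(-\lambda(q+A)+\rho(\underline Q+A)\int_0^\lambda\frac{u\,\mathrm du}{B(u)}\Big)\mathrm d\lambda.$$

We have $\mathcal Ae^{-\lambda q}=[(q+A)B(\lambda)-\rho(\underline Q+A)\lambda]e^{-\lambda q}$. Thus $\mathcal Am$ is the integral of the $\lambda$-derivative of the exponential above, and $\mathcal Am=-1$.

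The function $m$ is smooth, increasing and concave, with $m'(\infty)=0$. Since $B(\lambda)\le\rho\lambda$, we have $m'(q)\ge1/(\rho(q-\underline Q))$, so $m(\underline Q+)=-\infty$.

For $\underline Q<a\le q$, the process $t+m(Q_t)$ stopped at $T_a^Q$ is a martingale. It is uniformly integrable because $m$ is sublinear and $\sup_t\mathbb EQ_t<\infty$. Hence $\mathbb E_qT_a^Q=m(q)-m(a)$.

For an integrable stopping time $\sigma$, the strong Markov property now gives $m(q)\le\mathbb E_q[\sigma+m(Q_\sigma\vee a)]$. Letting $a\downarrow\underline Q$ yields

$$m(q)\le\mathbb E_q[\sigma+m(Q_\sigma)].\tag{13}$$

Define

$$\ell(q,\eta)=e(q,\eta)+\mathbb E_qm(Q_{\Theta_\eta})-m(q)\ge0.$$

The function $e$ is nonincreasing in $q$. It is bounded, because from any state a fixed amount is eroded within unit time with probability bounded below. Concavity of $m$ and $\mathbb E_qQ_{\Theta_\eta}\le q+C$ show that $\ell$ is bounded on $q\ge a$, for each $a>\underline Q$.

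For $\eta>0$ we have $Q_{\Theta_\eta}\ge\hat Q$. For $w=e$ and $w=\ell$, the strong Markov property gives

$$w(q,\eta+\eta')=w(q,\eta)+\mathbb E_qw(Q_{\Theta_\eta},\eta').\tag{14}$$

We omit the argument $\eta$ when $\eta=\bar S$.

**Step 2: regularity.** We show that $e$ and $\ell$ are smooth on $I=(\underline Q,\hat Q)$, with $\mathcal Ae=-1$ and $\mathcal A\ell=0$.

Let $(w,\iota)=(e,1)$ or $(\ell,0)$. There is no erosion in $I$, so

$$w(q)=\mathbb E_q[w(Q_\sigma)+\iota\sigma]\tag{15}$$

for the exit time $\sigma$ of any subinterval bounded away from $\underline Q$. Start from $q'>q$ and exit from $(q,\hat Q)$. The identity

$$\mathbb E\sigma+\mathbb E[m(Q_\sigma)-m(q)]=m(q')-m(q)$$

shows that $\mathbb E\sigma$ and the probability of an upward exit are $O(q'-q)$, locally uniformly. Thus $w$ is locally Lipschitz on $I$, and $\mathcal Jw$ is continuous there.

Let $w$ be differentiable at $q$, and let $\sigma$ be the exit time of $(q-h,q+h)$. Then $h\le\mathbb E|Q_\sigma-q|\le C\,\mathbb E\sigma$. Split $w$ into its tangent line and a remainder. The remainder is $o(h)$ on $[q-h,q+2h]$. Its contribution from $y>q+2h$ is given by the compensation formula, with the dominating bound $C(y-q)\nu((y-q)/2)$. Dividing (15) by $\mathbb E\sigma$ and letting $h\to0$ gives $\mathcal Aw(q)=-\iota$.

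This equation expresses $w'$ almost everywhere through $\mathcal Jw$, so $w\in C^1(I)$. After a smooth cutoff in $z$, the large-jump integral of $w$ is smooth. The small-jump part of $\mathcal J$ is a multiplier of order at most $\max(\alpha,1/2)<1$, and loses at most that much Hölder regularity [18, Ch. VI]. Iterating the equation on shrinking intervals gives $w\in C^\infty(I)$.

If $e$ were constant on $I$, then $\mathcal Je$ would be nonincreasing there, because $e$ and $\nu$ are nonincreasing. But the equation would give $\mathcal Je=-1/(q+A)$, which increases. So $e$ is not constant on $I$. Together with $e\ge\bar S/\bar F\ge c_1\bar S$, this proves the claim following (6).

**Step 3: the threshold.** Set

$$g=\max_{\underline Q<q\le q_0}\frac{e(q)-c_0-c_1\bar S}{\ell(q)},\qquad k(q,\eta)=c_0+c_1\eta-e(q,\eta)+g\ell(q,\eta).$$

By (6) and $\ell(\underline Q+)=\infty$, the maximum is positive and attained in $(\underline Q,q_0)$. Since $c_1\bar F\le1$, the function $e(q,\eta)-c_1\eta$ is nondecreasing in $\eta$. Therefore

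$$k(q,\eta)\ge c_0+c_1\bar S-e(q_0)>0\qquad(q\ge q_0,\ 0\le\eta\le\bar S).\tag{16}$$

Thus $k(q)\ge0$ everywhere. On $I$ we have $\mathcal Ak=1$, that is,

$$\frac{\rho(q-\underline Q)}{q+A}\,k'(q)=\mathcal Jk(q)-\frac1{q+A}.\tag{17}$$

Let $q^*$ be the largest zero of $k$. Since $k(q^*)=k'(q^*)=0$, integration by parts gives

$$(\mathcal Jk)'(q^*)=-\int_0^\infty k(q^*+z)\nu'(z)\,\mathrm dz\ge0.$$

Differentiating (17) now shows that $k''(q^*)>0$.

Suppose that $k'$ vanishes below $q^*$, and let $q$ be the largest such point. Then $k$ decreases on $[q,q^*]$. Since $\nu$ decreases,

$$\mathcal Jk(q)\le\int_{q^*}^\infty k(y)\nu(y-q)\,\mathrm dy\le\mathcal Jk(q^*)=\frac1{q^*+A}<\frac1{q+A}.$$

This contradicts (17). Hence $q^*$ is the only zero.

Set $\ell^*=\ell(q^*)$. Let $\varphi(y)$ equal $(y^+)^2$ for $y\le1$ and $2y-1$ for $y>1$. Recall that $e$ is bounded and $\ell(q)\ge m(\hat Q)-m(q)$. With $X$ as in (7), we obtain, for all $q$,

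$$k\ge c\min(1,X^2),\qquad k\ge c\,\varphi(m(q^*)-m),\qquad|\ell-\ell^*|\le C(\sqrt k+k).\tag{18}$$

**Step 4: full refills.** By (14),

$$k(q,\eta+\eta')=k(q,\eta)+\mathbb E_qk(Q_{\Theta_\eta},\eta')-c_0.\tag{19}$$

Take $q=q^*$ and $\eta+\eta'=\bar S$. Then (16) gives $k(q^*,\eta)\le c_0$ for all $\eta$.

For $q\ge\hat Q$, start with stock $\eta$ and let $\sigma=\Theta_\eta\wedge T_{q^*}^Q$. Since $k(\cdot,0)=c_0$ and $c_1\bar F\le1$,

$$k(q,\eta)=\mathbb E[k(Q_\sigma,S_\sigma)+c_1(\eta-S_\sigma)-\sigma]\le c_0.$$

Inserting this into (19), and using (14) for $\ell$, gives

$$k(q,\eta)\ge k(q),\qquad\ell(q,\eta)\le\ell(q)\qquad(q>\underline Q,\ 0<\eta\le\bar S).\tag{20}$$

**Step 5: verification.** For small $h\ge0$, set $g_h=g-h$ and $k_h=k-h\ell$. Define

$$\Phi(q,s)=g_h\big(m(q)+\ell(q,s)\big)-e(q,s),\qquad Z_t=\mathrm{Cost}_t-(1-g_h)t+\Phi(Q_t,S_t),$$

where $\mathrm{Cost}_t$ is the accumulated cost in (3). The definitions and (14) give the following rules.

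- Between observations and refills, $Z$ is a martingale while $S>0$, and moves as $g_h(t+m(Q_t))$ while $S=0$.
- An observation adds $\varepsilon$.
- A refill of a bare bed adds $k_h(q,\eta)$.
- A refill at stock $s>0$ adds $\mathbb E_qk_h(Q_{\Theta_s},\eta)$, which is nonnegative by (16).

We have $\Phi\le C(1+q)$, and $\Phi$ is bounded below on $s>0$. Take $\varepsilon=h=0$. By (13) and (20), $Z$ is a submartingale under every policy of finite cost. Under the stated threshold policy it is a martingale after the first refill. Hence this policy is optimal and $H_0=1-g$. Its mean cycle length is $\ell^*$. ∎

### A.3 Proof of Proposition 3

The process (7) has drift $-1$, and near $x=0$,

$$\lambda-\Psi(x,\lambda)=(q+A)\int_0^\infty\Big[1-\Big(1+\frac z{q-\underline Q}\Big)^{-\lambda/\rho}\Big]\nu(z)\,\mathrm dz\asymp\phi(\lambda).$$

So (A) holds. We prove (i)–(iii) together, using $Z$ from Step 5.

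**Lower bound.** Fix a strategy of finite cost and a horizon $T$. If the bed is bare at $T$, add a full refill there. This changes the cost by a bounded amount.

Consider a bare spell that begins with a depletion before $T$. Condition on the entire past, including the state of the clock, and restart time at zero. The spell starts at $Q_0\ge\hat Q$. Let $\tau$ be its length, truncated at the horizon, and let $N$ and $R$ be its number of observations and its miss.

By (18) and (20), $k_h(q,\eta)\ge\frac12k(q)-h\ell^*-Ch^2$. The mean increase of $Z$ over the spell, including the final refill, is therefore at least

$$\varepsilon\,\mathbb EN+\mathcal R-h\ell^*-Ch^2,\qquad\mathcal R=\mathbb E\big[\tfrac12k(Q_\tau)+g_h(\tau+m(Q_\tau)-m(Q_0))\big].$$

We claim that $\mathcal R\ge c\|R\|$. For $r\le1$, (13) and (18) give $\mathcal R\ge cr^2\,\mathbb P(X_\tau\ge r)$.

To treat the depth, let $a$ be the discharge at which $X=-r$. The second term of $\mathcal R$ has zero mean up to $\tau\wedge T_a^Q$. On $\{T_a^Q\le\tau\}$, let $y\ge0$ be the conditional mean of $\tau-T_a^Q+m(Q_\tau)-m(a)$. The conditional mean of $m(q^*)-m(Q_\tau)$ is then at least $m(q^*)-m(a)-y$. By (18) and Jensen's inequality, the remaining contribution to $\mathcal R$ is at least

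$$c\,\varphi(m(q^*)-m(a)-y)+g_hy\ge c\,\varphi(m(q^*)-m(a))\ge c'r^2.$$

Here we took $2c\le g_h$ and used that $\varphi$ is 2-Lipschitz. Thus $\mathcal R\ge c'r^2\,\mathbb P(D_\tau\ge r)$, which proves the claim.

Now apply (12), with $x_0$ the level corresponding to $\hat Q$. If the horizon cuts the spell, extend it to the next observation for this purpose. This changes $N$ by at most one, and changes $R$ only on that event. The mean increase of $Z$ is thus at least

$$\varepsilon\underline{\mathcal N}-h\ell^*-Ch^2-C\,\mathbb P(\text{the spell is cut}).$$

Choose $h=\varepsilon(\underline{\mathcal N}-1)/\ell^*$, so that $Ch^2\le\varepsilon$. At most one spell is cut, and an initial bare spell contributes at least $-C$. Summing gives $\mathbb EZ_T\ge Z_0-C$. Since $\mathbb E\Phi(Q_T,S_T)\le C$, we conclude that

$$H_L(\varepsilon)\ge H_0+\varepsilon(\underline{\mathcal N}-1)/\ell^*.$$

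**Upper bound.** Apply Lemma 2, with the level $\delta$ lying below $\hat Q$. Refill to capacity at observations with $S=0$ and $X\le\sqrt\varepsilon$. Then use the clock $\zeta(X)$ if $S=0$, and $\zeta(\delta)$ if $S>0$.

Let $a$ be the discharge at which $X=-1$. Replace $\Phi(q,0)$ by $g_hm(q\vee a)$, so that $\Phi$ is bounded below. Put $\hat U=U(X)$ if $S=0$ and $\hat U=\bar U$ if $S>0$.

Consider one waiting period, and let $D$ be the depth reached during it while the bed is bare. Depletion occurs above the level $\delta$, so (11) gives $\mathbb ED^2\le\varepsilon^{1+\gamma}$ whether or not the period starts bare.

Before any refill, $Z$ increases in mean by at most $\varepsilon+C\,\mathbb P(D=1)$. The mean increase of $\hat U$ is at most $\varkappa\,\mathbb E\zeta-1$. For a bare start this is (10), and otherwise it follows from $\varkappa\,\mathbb E\zeta(\delta)\ge1$.

A refill increases $\hat U$ by at most $\bar U$, and increases $Z$ by at most

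$$C\min(1,X^2)-h\ell^*+Ch^2\le C(\varepsilon+D^2)-h\ell^*+Ch^2.$$

Take $\varepsilon'=\varepsilon+C'\varepsilon^{1+\gamma}$ and $h\ell^*=\varepsilon'\bar U+C'\varepsilon$, with $C'$ large. Then $Z_t+\varepsilon'(\hat U_t-\varkappa t)$ is a supermartingale along the observation times. Stop it at the first observation after $T$, whose mean is at most $T+1$. This gives

$$H_L(\varepsilon)\le H_0+h+\varepsilon'\varkappa.$$

The estimates of $\underline{\mathcal N}$, $\bar U$ and $\varkappa$ prove (i)–(iii).

**Proof of (iv).** Since $\phi^*(1/\varepsilon)=O(\ln K)$, the stated condition implies the hypothesis of (iii), and sufficiency follows. If the condition fails, then $\ln L\le CK/\phi^*(1/\varepsilon)$ along a sequence. Raising $L$ to this bound cannot increase $H_L$. By (iii), the ratio of the two prices is then at least $1+1/C-o(1)$ along that sequence. ∎

### A.4 Proof of Proposition 4

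As in Beibel and Lerche [19], define $\mathbb P^*$ by the density $e^{-\omega(X_t-x)-rt}$. The new Laplace exponent $\Psi(\lambda+\omega)-r$ satisfies the same case (A), (B) or (C). Condition (4) holds with $m_0(x)=x^+/\Psi'(\omega)$.

Let $k$ be the left side of (8). The loss of a strategy, multiplied by $e^{\omega x}$, equals

$$\mathbb E^*\Big[k(X_\tau)+\varepsilon\sum_{j=1}^Ne^{\omega X_{\tau_j}}\Big],$$

with the conventions $X_\tau=-\infty$ and $k(X_\tau)=G(0)$ if $N=\infty$.

The sum is at least $N'-1$. Under $\mathbb P^*$, the process $e^{\omega X_t}$ is a supermartingale, and $k(y)\ge c((1-e^{\omega y})^+)^2$. Conditioning at $T_{-s}$ and applying Jensen's inequality gives

$$\mathbb E^*k(X_\tau)\ge cs^2\,\mathbb P^*(T_{-s}\le\tau),\qquad0<s\le1.$$

Together with (8), this yields $\mathbb E^*k(X_\tau)\ge c\|R\|$. The lower bound follows from (12).

For the upper bound, use the strategy of Appendix A.1 under $\mathbb P^*$. Then $\mathbb E^*k(X_\tau)\le C\varepsilon$. Observations with $X\le\delta$ contribute at most $e^{\omega\delta}\mathbb E^*N$ to the sum. Each other observation is followed by the clock $\zeta(\delta)$. Under $\mathbb P$, their expected discounted number is therefore at most $1/\mathbb E[1-e^{-r\zeta(\delta)}]=O(\varkappa)$. Let $\varepsilon$, then $\delta$, and then $\gamma$ tend to zero. ∎

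## Appendix B

### B.1 Preliminary estimates

Let $\Psi_0(\lambda)$ be $\lambda$, $c_*\lambda\ln\lambda$ or $c_*\lambda^\alpha$ in cases (A), (B) or (C). It varies regularly with index $\beta$, and $\Psi/\Psi_0\to1$ as $(x,\lambda)\to(0,\infty)$. Adjusting $\delta_0$ and $\lambda_0$, we may assume $\Psi_0/2\le\Psi\le2\Psi_0$. In case (B), we rescale time so that $c_*=1$.

**Lemma 3.** *Let $a<x$ be close to zero, $d=x-a$ and $\lambda\ge1/d$. If $0<q_-\le\Psi(\cdot,\lambda)\le q_+$ on $[a,a+4d]$, then*

$$\mathbb E_xe^{-q_+T_a}\le2e^{-\lambda d},\qquad\mathbb E_xe^{-q_-T_a}\ge\tfrac12e^{-\lambda d}.$$

*Under (A), $T_a\ge d$ almost surely.*

*Proof.* Stop all processes on leaving $(a,a+4d)$. The supermartingale $1-e^{-(X-a)/(4d)}$ bounds the probability of an upward exit by $(1-e^{-1/4})/(1-e^{-1})<1/2$.

The process $\exp(-\lambda(X_t-a)-\int_0^t\Psi(X_s,\lambda)\,\mathrm ds)$ is a bounded martingale. The function $u(y)=\mathbb E_ye^{-q_+T_a}$ is nonincreasing. Optional stopping therefore gives

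$$u(x)\le e^{-\lambda d}+\tfrac12u(x),\qquad e^{-\lambda d}\le\mathbb E_xe^{-q_-T_a}+e^{-4\lambda d}.$$

These are the two bounds. Under (A), take $q_+=\lambda\to\infty$. ∎

For a small fixed $\delta$, set $w_\lambda(x)=1-\exp(-\lambda\min(x^+,\delta))$.

**Lemma 4.** *For $\lambda\ge\lambda_0$, we have $\Delta_tw_\lambda\ge0$. If $0<x<b\le\delta$ and $0<q\le\Psi(\cdot,\lambda)$ on $[0,b]$, then*

$$\Delta_tw_\lambda(x)\ge(e^{qt}-1)\big(e^{-\lambda x}-e^{-\lambda b}-\mathbb P_x(T_0<t)\big)^+.$$

*Proof.* The function $w_\lambda$ is maximal on $[\delta,\infty)$, and $1-e^{-\lambda X}$ is a supermartingale until $X$ leaves $(0,\delta)$. This gives the first assertion, so $w_\lambda(X_{t\wedge T_0})$ is a supermartingale.

Let $\sigma$ be the exit time of $(0,b)$ and $f(s)=\mathbb E_xe^{-\lambda X_{s\wedge\sigma}}$. Then $\Delta_tw_\lambda(x)\ge f(t)-f(0)$. For almost every $s<t$,

$$f'(s)\ge q\big(f(s)-e^{-\lambda b}-\mathbb P_x(T_0<t)\big).$$

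Gronwall's inequality completes the proof. ∎

**Reference clocks.** We call the third and fourth rows of Table 1 the *slow cases*. In the fourth row, let $\zeta(d,\kappa)$ be Erlang with shape $L$ and rate $\Psi_0(\kappa/d)$. In the third row, let it be the constant $z\kappa/\Psi_0(\kappa/d)$, where $z=(\alpha-1)^{\alpha-1}\alpha^{-\alpha}$.

**Lemma 5.** *As $x,a\to0$ with $d=x-a>0$ and $\kappa\to\infty$,*
$$\ln\mathbb P_x(T_a\le\zeta(d,\kappa))\sim-\kappa.$$
*The same holds if the Erlang shape is lowered and its rate is kept.*

*Proof.* Put $q=\Psi_0(\kappa/d)$. Lemma 3 and regular variation give

$$\kappa^{-1}\ln\mathbb E_xe^{-sqT_a}\to-s^{1/\beta}\qquad(s>0).\tag{21}$$

In the Erlang case, use $e^{-qt}\le\mathbb P(\zeta\ge t)\le(1-s)^{-L}e^{-sqt}$ and let $s\uparrow1$.

In the deterministic case, put $Y=qT_a/\kappa$ and $s_0=(\alpha/(\alpha-1))^\alpha$. Since $s_0^{1/\alpha}-s_0z=1$, Chernoff's inequality gives the upper bound.

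The lower bound is the usual tilting argument. For $s>s_0$, (21) and Chernoff's inequality show that, under the law tilted by $e^{-s\kappa Y}$, the variable $Y$ converges in probability to $z_s=s^{1/\alpha-1}/\alpha<z$. Hence $\liminf\kappa^{-1}\ln\mathbb P(Y\le z)\ge sz_s-s^{1/\alpha}$. The right side tends to $-1$ as $s\downarrow s_0$. ∎

With a sign to be specified, set $\kappa(x)=\ln(x^2/\varepsilon^{1\pm3\gamma})$ and $t(x)=\mathbb E\zeta(x,\kappa(x))$. Define

$$\mu(\mathrm d\lambda)=\frac{\mathrm d\lambda}{\Gamma(\beta)\,\lambda\,\Psi_0(\lambda)\,t(1/\lambda)}.$$

These objects are used only where $\kappa\asymp K$. There they have two properties.

**(P1)** The image of $t(x)\Psi_0(\lambda)\mu(\mathrm d\lambda)$ under $u=\lambda x$ has density $t(x)/(\Gamma(\beta)u\,t(x/u))$. This density tends to $u^{\beta-1}/\Gamma(\beta)$, uniformly in $x$ and locally uniformly in $u$. It is bounded by $C(u^{-1/2}+u^2)$. Both statements follow from the form of $\Psi_0$.

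**(P2)** If $\ln\lambda_1=o(K)$ and $\ln\lambda_2=(\frac12+O(\gamma))K$, then $\mu([\lambda_1,\lambda_2])=(1+O(\gamma))\mathcal N$.

To see (P2), note that $\kappa=(1\pm3\gamma)K-2\ln\lambda$. The density of $\mu$ with respect to $\mathrm d\ln\lambda$ is $\kappa^{\alpha-1}/(z\Gamma(\alpha))$ in the third row and $\kappa^\beta/(L\Gamma(\beta))$ in the fourth. Under (B) there is an extra factor $1+\ln\kappa/\ln\lambda$, which adds only $O(K\ln^2K)$.

**Iteration counts.** Under (A), $\phi^{-1}(uv)\ge cu^{1/\theta}\phi^{-1}(v)$ for $u\ge1$. Thus logarithms grow at least geometrically along orbits $z_{i+1}=\phi^{-1}(z_i)$ with a large initial value. Consequently $\phi^*(v^s)=\phi^*(v)+O(1)$ for each $s>0$. For sequences with a large initial value and initial index, we also have

$$\begin{aligned}\phi(v_{i+1})=iv_i\ \text{ for all }i&\ \Longrightarrow\ \phi^*(v_i)\le i+O(1),\\ \phi(v_{i+1})\ge v_i/C\ \text{ for all }i&\ \Longrightarrow\ \phi^*(v_i)\ge i-O(1).\end{aligned}\tag{22}$$

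For the first implication, the inequality $z_i\ge i^nv_i$ propagates by induction when $(n-1)/\theta>n$. For the second, $v_i\ge Mz_i$ propagates when $M$ is large.

### B.2 Proof of Lemma 1

Put $x_-=\varepsilon^{1/2-2\gamma}$.

**Slow cases.** Take the minus sign in $\kappa$, so that $\kappa(x_-)=\gamma K$. Set

$$U(x)=\int_{K^5}^{1/x_-}(1-e^{-\lambda x^+})\,\mu(\mathrm d\lambda).$$

By (P2), $U(x_0)=(1+O(\gamma))\mathcal N$. Also $U(x)\le K^3\min(1,x/x_-)$, which gives the second inequality in (9). For the first, let $x\le K^{-4}$ and $y=\max(x,x_-)$.

Suppose that $\mathbb E\zeta\ge t(y)$. An Erlang clock then has rate at most $\Psi_0(\kappa(y)/y)$. In both slow cases, Lemma 5 gives

$$\mathbb P_x(T_{-y/K}\le\zeta)\ge e^{-\kappa(y)-\gamma K}=\varepsilon^{1-2\gamma}/y^2.$$

So $\varepsilon^{\gamma-1}\mathbb E_xD_\zeta^2\ge\varepsilon^{-\gamma}K^{-2}\ge\sup U$, and (9) holds.

Suppose instead that $\mathbb E\zeta<t(y)$. Put $a=(1-\gamma)x$ if $x>x_-$, and $a=0$ otherwise. Stop on leaving $(a,\delta)$, with $\delta$ small. The supermartingale $1-e^{-\lambda_0X}$ shows that an upward exit has probability $O(K^{-4})$.

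If $a>0$, then $\zeta$ is stochastically smaller than $\zeta(\gamma x,\kappa')$ for some $\kappa'\asymp K$. Lemma 5 then gives $\mathbb P_x(T_a\le\zeta)\le e^{-cK}$. As $U\le K^3$, both kinds of exit contribute $o(1)$. Dynkin's formula therefore gives

$$\Delta_\zeta U(x)\le(1+\gamma)\,t(y)\int_{K^5}^{1/x_-}e^{-\lambda a}\Psi_0(\lambda)\,\mu(\mathrm d\lambda)+o(1).$$

By (P1), $t(y)$ times the integral is at most $(1-\gamma)^{-\beta}+o(1)$ if $a>0$. If $a=0$, it is at most $1/\Gamma(\beta+1)+o(1)\le1+o(1)$.

For $x>K^{-4}$, apply the strong Markov property at $T_{K^{-4}}$ and use $\sup U-U(K^{-4})\le K^3e^{-K}$. Dividing $U$ by $1+O(\gamma)$ completes the slow cases.

**A level construction for the other rows.** Suppose that we have at most $K$ decreasing levels $x_i\in[x_-,\min(1,x_0))$. Suppose also that consecutive levels satisfy, for every admissible clock,

$$\mathbb P_{x_i}(T_{x_{i+1}}\le\zeta)\le\pi_i+\varepsilon^{-\gamma}\,\mathbb P_{x_i}(T_{-x_{i+1}}\le\zeta),\qquad\sum_i\pi_i\le1.\tag{23}$$

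By the strong Markov property, (23) extends to every starting point above $x_i$. Define

$$U(x)=\sum_i\Big(1-\sum_{l\ge i}\pi_l\Big)\mathbf 1_{\{x>x_i\}}.$$

If $x_j$ is the highest level below $x$, then

$$\Delta_\zeta U(x)\le1-\sum_{i\ge j}\pi_i+\sum_{i\ge j}\mathbb P_x(T_{x_{i+1}}\le\zeta)\le1+K\varepsilon^{-\gamma}x_-^{-2}\,\mathbb E_xD_\zeta^2.$$

This gives the first inequality in (9). The second holds because $U\le K$ and $U=0$ below $x_-$.

In each case below, $\sum_i\sum_{l\ge i}\pi_l=O(1)$, so $U(x_0)$ is the number of levels up to $O(1)$. Write $x=x_i$ and $r=x_{i+1}$. To prove (23) for all clocks, it suffices to find a time $t$ with

$$\mathbb P_x(T_r\le t)\le\pi_i,\qquad\mathbb P_x(T_{-r}\le t)\ge r^\gamma.\tag{24}$$

Indeed, the first term of (23) covers deterministic clocks up to $t$, and the second covers longer ones. Random clocks follow by averaging.

**Case (A), $L=\infty$.** Start from a large index and a sufficiently small level, and define $\phi(1/x_{i+1})=i/x_i$. Take $t=x+2r$. Lemma 3, with $\lambda=1/r$ and $q_+=\lambda-c\phi(\lambda)$, gives

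$$\mathbb P_x(T_r\le t)\le2e^{3-ci}=:\pi_i.$$

Next take $u=i^{2/(1-\theta)}$, $\lambda=u/r$, $q_-=\lambda-C\phi(\lambda)$ and $d=x+r$. Then $\phi(\lambda)d\le Cu^\theta i=Cu/i$. Since $T_{-r}\ge d$, Lemma 3 gives

$$\mathbb P_x(T_{-r}\le t)\ge\mathbb E_xe^{-q_-(T_{-r}-d)}-e^{-q_-r}\ge\tfrac12e^{-Cu/i}-e^{-u/2}\ge e^{-u}.$$

This is at least $r^\gamma$, because $\ln(1/x_i)$ grows at least geometrically. So (24) holds. By (22), there are at least $\phi^*(1/\varepsilon)-C$ levels above $x_-$.

**Case (A), growing $L$.** Use the preceding levels while they exceed $\varepsilon^\gamma$. There are still at least $\phi^*(1/\varepsilon)-C$ of them. Continue with $r=x/(K^2\sqrt L)$. This adds at least $(1-O(\gamma))K/\ln L-1$ levels above $x_-$.

By Stirling's formula, an Erlang density of shape at most $L$ is bounded by $\sqrt L/t$ at the point $t$. Since $T_r\ge x/2$,

$$\mathbb P_x(T_r\le\zeta<T_r+12r)\le24K^{-2}=:\pi_i.$$

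Lemma 3 with $\lambda=1/(2r)$ gives $\mathbb P_r(T_{-r}\le12r)\ge1/(2e)-e^{-3}>1/8$. Hence

$$\mathbb P_x(T_r\le\zeta)\le\pi_i+8\,\mathbb P_x(T_{-r}\le\zeta),$$

which implies (23).

**Case (B), $L=\infty$.** Start from a small level. With $y=\ln(1/x)$, set $r=x/(4y)$. Then $\ln(1/x_i)\sim i\ln i$, so there are $(\frac12-2\gamma+o(1))K/\ln K$ levels above $x_-$.

For $\lambda=u/x$ with $2\le u\le y^2$, condition (B) gives

$$|\Psi(\cdot,\lambda)/\lambda-y-\ln u|\le C_1\quad\text{on }[-x,5x].$$

Take $s=\frac32\ln y$ and $t=x/(y+s)$. Lemma 3 with $u=e^{s-C_1-1}$ gives

$$\mathbb P_x(T_r\le t)\le2\exp\Big(-\frac u{y+s}+\frac u{4y}\Big)\le2e^{-c\sqrt y}=:\pi_i.$$

Now take $u=e^{s+C_1+2}$, $q=\lambda(y+s+2)$ and $d=x+r$. Then $q\le\Psi(\cdot,\lambda)$ and $qt-\lambda d\ge u/y$. Lemma 3 gives

$$\mathbb E_x[e^{-qT_{-r}};\,T_{-r}\le t]\ge\tfrac14e^{-\lambda d}.$$

For $\lambda'=2\lambda(1-(2C_1+1)/y)$ we have $\Psi(\cdot,\lambda')\le2q$, so $\mathbb E_xe^{-2qT_{-r}}\le2e^{-\lambda'd}$. By the Cauchy–Schwarz inequality,

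$$\mathbb P_x(T_{-r}\le t)\ge\tfrac1{32}e^{-(2\lambda-\lambda')d}\ge e^{-C\sqrt y}\ge r^\gamma.$$

This proves (24). ∎

### B.3 Proof of Lemma 2

We construct the clocks on $(\sqrt\varepsilon,\delta_1]$ for a small fixed $\delta_1\le\delta/4$, and use $\zeta(\delta_1)$ above $\delta_1$. The bounds (11) then extend upward automatically.

In each case $U$ is a positive mixture of the functions $w_\lambda$. Hence $\Delta_\zeta U\ge0$, and

$$\mathbb E_xU(X_\zeta)-U(x)\le-\Delta_\zeta U(x)+\bar U\,\mathbb P_x(T_0<\zeta).$$

Taking $\varkappa\ge2/\mathbb E\zeta(\delta_1)$ gives (10) above $\delta_1$. Below $\delta_1$, it suffices to prove (11) and $\Delta_\zeta U\ge1-O(\gamma)-C\,\mathbb E\zeta$, and then to multiply $U$ by $1+O(\gamma)$. No multiplication will be needed in the exact case.

**Slow cases.** Take the plus sign in $\kappa$, and let $\zeta(x)=\zeta(x,\kappa(x))$. Choose an integer $M\ge1/\gamma$ with $\int_{1/M}^Me^{-u}u^{\beta-1}\mathrm du\ge(1-\gamma)\Gamma(\beta)$. Set

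$$U=\int_{\lambda_0}^{M/\sqrt\varepsilon}w_\lambda\,\mu(\mathrm d\lambda).$$

For small $\delta_1$, Lemma 5 shows that any descent by $x$ within $[-M\delta_1,\delta_1]$ is completed by time $\zeta(x)$ with probability at most $\varepsilon^{1+2\gamma}/x^2\le\varepsilon^{2\gamma}$. Applying this to successive descents gives

$$\mathbb E_xD_\zeta^2\le M^2\varepsilon^{1+2\gamma}+\varepsilon^{2\gamma M}.$$

This proves (11).

By the Cauchy–Schwarz inequality, $\mathbb E[\zeta;T_0<\zeta]\le2\varepsilon^\gamma t(x)$. Apply Lemma 4 with $b=\delta$ and $q=(1-\gamma)\Psi_0(\lambda)$, and use $e^{qt}-1\ge qt$. For small $\delta_1$ and $\lambda x\in[1/M,M]$, we get

$$\Delta_\zeta w_\lambda(x)\ge(1-O(\gamma))\,t(x)\Psi_0(\lambda)e^{-\lambda x}.$$

Now (P1) gives $\Delta_\zeta U\ge1-O(\gamma)$, and (P2) bounds $\bar U$. Finally, $1/t(\delta_1)=O(\mathcal N\ln K/K)$, so $\varkappa=o(\mathcal N)$.

**Case (A), $L=\infty$ or growing $L$.** If $L=\infty$, put $s=0$ and $\zeta(x)=x$. Otherwise put $s=K/\sqrt L$, and let $\zeta(x)$ be Erlang with shape $L$ and mean $(1-s)x$. By Chernoff's inequality, $\zeta\in[(1-2s)x,x]$ except with probability at most $\varepsilon^2$. Since $T_0\ge x$, (11) holds. In the exact case, both quantities in (11) vanish.

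Enlarge $\lambda_0$, and define $\lambda_1,\lambda_2,\dots$ by

$$\lambda_{j-1}=C_2\phi(\lambda_j)+2s\lambda_j,$$

where $C_2$ is the upper constant in (A). Then $\lambda_j\ge2\lambda_{j-1}$. Let $J$ be the first index with $\lambda_J\ge K/\sqrt\varepsilon$, and set $U=\sum_{j=1}^Jw_{\lambda_j}$.

For $t\in[(1-2s)x,x]$, apply Lemma 4 with $b=\delta$ and $q=\lambda_j-C_2\phi(\lambda_j)$. Since $qt\ge(\lambda_j-\lambda_{j-1})x$,

$$\Delta_tw_{\lambda_j}(x)\ge e^{-\lambda_{j-1}x}-e^{-\lambda_jx}-\lambda_jx\,e^{-\lambda_j\delta/2}.$$

The sum telescopes, and $\Delta_tU(x)\ge e^{-\lambda_0x}-\varepsilon-Cx\ge1-C'x$. This is the required bound, with $\varkappa$ bounded.

Each step of the recursion satisfies $\phi(\lambda_j)\ge\lambda_{j-1}/(2C_2)$ or $4s\lambda_j\ge\lambda_{j-1}$. By (22), there are at most $\phi^*(1/\varepsilon)+C$ steps of the first kind. There are none of the second kind if $L=\infty$, and at most $(1+o(1))K/\ln L+1$ otherwise. Since $\bar U\le J$, the bound on $\bar U$ follows.

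**Case (B), $L=\infty$.** With $y=\ln(1/x)$ and a large constant $C_3$, take $\zeta(x)=x/(y+C_3\ln K)$.

For $\lambda=K^3/x$, we have $\Psi(\cdot,\lambda)\le\lambda(y+(C_3-1)\ln K)$ on $[0,4x]$. Lemma 3 gives $\mathbb P_x(T_0\le\zeta)\le\varepsilon^2$, which proves (11).

For $\lambda=u/x$ with $u\ge1$, apply Lemma 4 with $b=2x$ and $q=\lambda(y-C)$. It gives two estimates:

- $\Delta_\zeta w_\lambda(x)\ge1-o(1)$ if $y\ge K^{1-\gamma}$ and $\ln K\le u\le K^{1-2\gamma}$, because then $q\zeta\ge u-o(1)$;
- $\Delta_\zeta w_\lambda(x)\ge c/\ln K$ if $1\le u\le2$.

Therefore the function

$$U=\frac1{\ln K}\int_{\lambda_0}^{K/\sqrt\varepsilon}w_\lambda\frac{\mathrm d\lambda}\lambda+C\ln K\int_{\lambda_0}^{2\exp(K^{1-\gamma})}w_\lambda\frac{\mathrm d\lambda}\lambda$$

satisfies $\Delta_\zeta U\ge1-O(\gamma)$. Moreover, $\bar U\le(1+o(1))K/(2\ln K)$ and $\varkappa=O(\ln K)$. ∎

## References

[1] H. Yoshioka, M. Tsujimura, Hamilton–Jacobi–Bellman–Isaacs equation for rational inattention in the long-run management of river environments under uncertainty, arXiv:2107.12526.

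[2] R. F. Anderson, A. Friedman, Optimal inspections in a stochastic control problem with costly observations, I and II, Math. Oper. Res. 2 (1977) and 3 (1978).

[3] H. Dyrssen, E. Ekström, Sequential testing of a Wiener process with costly observations, Sequential Anal. 37 (2018).

[4] E. Bayraktar, E. Ekström, J. Guo, Disorder detection with costly observations, arXiv:2002.00930.

[5] Y. Huang, V. Kavitha, Q. Zhu, Continuous-time Markov decision processes with controlled observations, arXiv:1907.06128.

[6] C. Reisinger, J. Tam, Markov decision processes with observation costs: framework and computation with a penalty scheme, arXiv:2201.07908.

[7] J. B. Keller, Optimum checking schedules for systems subject to random failure, Management Sci. 21 (1974).

[8] J. Bartroff, Optimal multistage sampling in a boundary-crossing problem, arXiv:1105.2322.

[9] J.-B. Grill, M. Valko, R. Munos, Optimistic optimization of a Brownian, NeurIPS (2018), arXiv:1901.04884.

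[10] P. Dupuis, H. Wang, Optimal stopping with random intervention times, Adv. Appl. Probab. 34 (2002).

[11] K. Noba, K. Yamazaki, On stochastic control under Poisson observations: optimality of a barrier strategy in a general Lévy model, arXiv:2210.00501.

[12] H. Albrecher, E. C. K. Cheung, S. Thonhauser, Randomized observation periods for the compound Poisson risk model: dividends, ASTIN Bull. 41 (2011).

[13] H. Saarinen, T. Taipale, Erlangization of exercise opportunities in optimal stopping, arXiv:2612.16690.

[14] W. P. M. H. Heemels, K. H. Johansson, P. Tabuada, An introduction to event-triggered and self-triggered control, IEEE Conference on Decision and Control (2012).

[15] D. G. Kendall, Some problems in the theory of queues, J. R. Stat. Soc. B 13 (1951).

[16] Z. Fu, Z. Li, Stochastic equations of non-negative processes with jumps, Stochastic Process. Appl. 120 (2010).

[17] X. Duhalde, C. Foucart, C. Ma, On the hitting times of continuous-state branching processes with immigration, Stochastic Process. Appl. 124 (2014).

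[18] E. M. Stein, Harmonic Analysis, Princeton University Press, 1993.

[19] M. Beibel, H. R. Lerche, A new look at optimal stopping problems related to mathematical finance, Statist. Sinica 7 (1997).
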